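# Emergence of Risk-Sensitive Planning in Softmax Temporal Difference Learning: Bellman Equations and Bounds for Finite-Horizon Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that averages its recent rewards and favors whatever looks best comes to avoid variable options. This effect has been analyzed for one-step choices. We analyze it in sequential tasks, where values are learned from other learned values. The setting is the long-run behavior of tabular SARSA and Q-learning, with constant learning rate $\eta$ and softmax choice at inverse temperature $\beta$, in finite, finite-horizon Markov decision processes with bounded rewards. The *worth* of a task is the sure reward that the learner would choose equally often.

For SARSA with $\eta=1$, on decision trees and on tasks with deterministic transitions, the worth exactly solves a smoothed Bellman equation for exponential utility. On trees this equation also gives every choice frequency. For both rules, every learning rate and every task, the worth lies between the optimal values of two exponential-utility planners, up to explicit errors. As $\beta\to\infty$, it tends to the best expected reward if $\beta\eta\to0$, and to the best guaranteed reward if $\beta\eta\to\infty$. If no reward-maximizing policy is riskless, the risk premium is of order $\min(1,\beta\eta)$, up to errors that vanish as $\eta\to0$ and $\beta\to\infty$. Finally, we give a three-option example in which a risky option is preferred because its later states are also reached by another route.

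## 1 Introduction

Temporal difference (TD) learning is a standard account of how animals learn to act when rewards arrive only after several decisions (Schultz, Dayan, & Montague, 1997). It is designed to estimate expected reward. An animal in a changing world, however, cannot let its learning rate decay to zero. Its estimates keep fluctuating, and they determine which experiences it collects next.

Niv, Joel, Meilijson, and Ruppin (2002) showed that this feedback can replace a concave utility function as an explanation of risk aversion in bees. Under a convexity condition on the choice function, they proved that a variable flower is visited less often than a constant flower of the same mean, and that the bias grows with the learning rate. They concluded that risk aversion should follow in all TD models with a positive learning rate. Their proof treats a single decision followed by a reward, which leaves out the defining feature of TD learning: one prediction is trained on another. This raises the question studied here: **what does a TD learner with a constant learning rate optimize in a sequential task?**

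The one-step effect was found in simulations by March (1996) and named the hot stove effect by Denrell and March (2001). The closest result to ours is that of Denrell (2007), who derived long-run frequencies for one-step options under logistic choice. Sarin and Vahid (1999) showed that a greedy one-step learner settles on the option with the best worst case, and Jehiel and Samet (2005) obtained maxmin guarantees for valuation learning in game trees. Other learning rules for one-step choices are studied by Oyarzun and Sarin (2013), Haupt and Narayanan (2024), and Denrell (2024).

Work on sequential tasks has mostly taken two other directions. One builds risk sensitivity into the objective or the update (Howard & Matheson, 1972; Heger, 1994; Borkar, 2002; Mihatsch & Neuneier, 2002; Thoppe, Prashanth, Naskar, & Bhat, 2026). The other proves convergence to risk-neutral values under decaying learning rates (Watkins & Dayan, 1992; Singh, Jaakkola, Littman, & Szepesvári, 2000), or controls the error of a constant rate when all actions are adequately sampled (Beck & Srikant, 2012; Zhang & Xie, 2024). The hot stove effect arises when they are not, since softmax choice can neglect an action for a time exponential in $\beta$. We know of no earlier result that derives a risk-sensitive Bellman equation, or two-sided bounds by such equations, from the unmodified rules.

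Our main tool is a balance law. Softmax choice samples an underestimated action exponentially rarely, and a suitable exponential moment of the error compensates for this exactly. The moment can then be passed from stage to stage without knowing how often any state is visited.

Section 2 describes the model. Section 3.1 defines the worth of a task, and 3.2 computes it exactly for SARSA with $\eta=1$ in two classes of tasks. Section 3.3 bounds it in all tasks of the model, and 3.4 finds the order of the risk premium. Section 3.5 gives two examples that limit further generalization. Section 4 discusses the results, and the Appendix contains the proofs.

## 2 The Model

A **task** is a finite Markov decision process with stages $0,\dots,H-1$. Each state $s$ belongs to one stage and offers $A_s\le A$ actions. A state–action pair $x=(s,a)$ at stage $j$ yields a reward $r\in[0,1]$ and a state $s'$ at stage $j+1$, drawn jointly from a fixed distribution. Stage $H$ is a terminal state, at which all values are zero. Stage 0 contains a single pair $x_0$, the act of entering the task. There are $N$ pairs, all reachable. Shorter routes can be padded with steps that offer one action and pay nothing.

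The learner performs the task repeatedly. A **trial** is a sequence $x_0,r_0,s_1,x_1,r_1,\dots,s_H$, with total reward $G=\sum_j r_j$. The learner holds a weight $Q(x)\in[0,H-j]$ for each pair at stage $j$, and chooses actions with probabilities

$$p(a\mid s)=\frac{e^{\beta Q(s,a)}}{\sum_b e^{\beta Q(s,b)}},\qquad \beta>0. \tag{1}$$

Each pair used in the trial is updated to

$$Q'(x_j)=(1-\eta)Q(x_j)+\eta\,(r_j+Y_{j+1}),\qquad 0<\eta\le1, \tag{2}$$

and the other weights are unchanged. Here $Y_H=0$. For $j<H$, $Y_j=Q(x_j)$ in **SARSA** (Rummery & Niranjan, 1994), and $Y_j=\max_aQ(s_j,a)$ in **Q-learning**. For a one-step choice, (2) is the monosynaptic rule analyzed by Niv et al. Neither rule applies a utility function to rewards.

We compare the learner with a planner who knows the task and has exponential utility. For a bounded random variable $X$, put

$$[X]_\theta=-\theta^{-1}\log E e^{-\theta X},\qquad [X]_0=EX,\qquad [X]_\infty=\operatorname{ess\,inf}X .$$

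The **risk-sensitive Bellman equation** is

$$U_\theta(x)=[\,r+U_\theta(s')\,]_\theta,\qquad U_\theta(s)=\max_aU_\theta(s,a). \tag{3}$$

By backward induction, $U_\theta(x)$ is the largest value of $[\text{total reward from }x\text{ on}]_\theta$ over the finitely many policies that assign one action to each state (Howard & Matheson, 1972). We abbreviate $U_\theta(x_0)$ to $U_\theta$. It is continuous and nonincreasing in $\theta\in[0,\infty]$. The value $U_0$ is the best expected reward, and $U_\infty$ is the best reward that can be guaranteed.

The **smoothed equation** replaces the maximum by the mellowmax operator of Asadi and Littman (2017):

$$u_\theta(x)=[\,r+u_\theta(s')\,]_\theta,\qquad u_\theta(s)=\frac1\beta\log\Big(\frac1{A_s}\sum_ae^{\beta u_\theta(s,a)}\Big). \tag{4}$$

Write $\lambda=(\log A)/\beta$. Smoothing loses at most $\lambda$ per stage, so $U_\theta-H\lambda\le u_\theta(x_0)\le U_\theta$.

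A pair $x$ is a **gateway** if the nonterminal states that can follow it are reachable only through it. Together with those states, it then forms a **subtask** with entry pair $x$. A task is a **tree** if each nonterminal state after stage 0 can be entered from only one pair. In a tree every pair is a gateway.

## 3 Results

### 3.1 The Worth of a Task

**Theorem 1.** *For every task and either rule, the table $Q$ has a unique stationary law $\rho$. From any initial table, the fraction of trials that use a given pair, and the average total reward, converge almost surely to their expectations under $\rho$. Define the worth of the task by*

$$C=-\frac1\beta\log E_\rho\, e^{-\beta Q(x_0)} .$$

*If $(s,a)$ and $(s,b)$ are gateways whose subtasks have worths $C(s,a)$ and $C(s,b)$, their long-run frequencies are in the ratio $e^{\beta C(s,a)}:e^{\beta C(s,b)}$.*

A sure reward has worth equal to its amount. So $C$ can be measured from behavior: it is the sure reward that is chosen exactly as often as the task when the two are offered as separate options. The ratio formula is the sequential form of equation (11) of Niv et al. and of the formula of Denrell (2007).

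Theorem 1 does not evaluate $C$, which depends on all the learning and all the choices that take place inside the task. The next three theorems address this. We write $J$ for the long-run average total reward, and call $U_0-C$ the **risk premium**.

### 3.2 Emergence of Exponential Utility

The learning rates that evolved in the bees of Niv et al. were high, around 0.8. At the top of this range, the problem has an exact solution for two classes of tasks.

**Theorem 2.** *Let the rule be SARSA. Suppose that the task is a tree, or that each pair determines the next state (rewards may be random). Then*

$$u_\beta(x_0)\le C\le u_\beta(x_0)+(1-\eta)H^2 .$$

*In particular, $C=u_\beta(x_0)$ when $\eta=1$. On a tree with $\eta=1$, the long-run fraction of visits to any state $s$ at which action $a$ is chosen is exactly*

$$\frac{e^{\beta u_\beta(s,a)}}{\sum_be^{\beta u_\beta(s,b)}} .$$

Thus **on a tree, SARSA with learning rate one has the same long-run choice frequencies as a noisy planner who performs backward induction with exponential utility**. The learner only remembers the last target of each action. Yet its frequencies account for risks many steps ahead, and for the way it will itself respond to them.

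### 3.3 Emergence of Risk-Sensitive Planning in Arbitrary Tasks

The next theorem allows any learning rate, random transitions and merging routes.

**Theorem 3.** *For every task and either rule, put $\theta=\beta\eta/(1-\eta)$, with $\theta=\infty$ if $\eta=1$. Then for every finite $t\ge0$,*

$$U_\theta-H\lambda\;\le\;C\;\le\;U_t+\frac{tNH}{\beta\eta}+H\lambda . \tag{5}$$

*Moreover $C-H\lambda\le J\le U_0$. For SARSA, the term $H\lambda$ on the right of (5) can be dropped, and $C\le J$.*

For SARSA, this gives the conclusion of Niv et al. in every task: when the task and a sure reward equal to its best expected reward are offered as separate options, the task is chosen at most half of the time.

The lower bound involves neither the number of states nor any visitation probability. It also gives a guarantee on performance, $J\ge U_\theta-2H\lambda$. Up to the smoothing error, the learner earns at least what a planner with risk coefficient $\theta$ would pay for the task.

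**Corollary.** *Fix a task and a rule, and let $\beta\to\infty$, with $\eta$ allowed to vary.*

*(i) If $\beta\eta\to0$, then $C\to U_0$ and $J\to U_0$.*

*(ii) If $\beta\eta\to\infty$, then $C\to U_\infty$.*

*If the task is a tree, the choices at every state become optimal in the corresponding sense. The fraction of visits to $s$ at which $a$ is chosen tends to zero in case (i) when $U_0(s,a)<U_0(s)$, and in case (ii) when $U_\infty(s,a)<U_\infty(s)$.*

Case (ii) includes every fixed learning rate, however small. As choice becomes greedy, Q-learning values a task by the worst-case criterion for which Heger (1994) designed a separate algorithm.

### 3.4 The Risk Premium Scales with the Learning Rate

The upper bound in (5) detects a premium only when $\beta\eta$ is large. A finer argument shows that a premium is also present when $\beta\eta$ is small.

**Theorem 4.** *Suppose that every policy that assigns one action to each state and attains $U_0$ has a nonconstant total reward. Then there are constants $c,K>0$, depending only on the task, such that for either rule, all $\eta\le\frac12$ and all $\beta>0$,*

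$$c\min(1,\beta\eta)-K\Big(\sqrt{\eta\log(1/\eta)}+\frac1\beta\Big)\;\le\;U_0-C\;\le\;K\Big(\beta\eta+\frac1\beta\Big).$$

*For such a task, as $\beta\to\infty$, we have $C\to U_0$ if and only if $\beta\eta\to0$.*

The risk may lie at any depth, in the rewards or in the transitions, and the learner may change its policy in response to it. If maximizing reward requires taking some risk, **the product $\beta\eta$ determines the order of the premium**, up to the stated errors.

### 3.5 Delayed Rewards and Shared States

Theorem 2 might suggest that for $\eta<1$ the worth equals $U_\theta$ for a suitable task-independent $\theta$. The next example rules this out. Delaying a reward leaves every $U_\theta$ unchanged, but it changes the worth.

**Proposition 1.** *Consider a task with one action per stage that pays nothing for $d$ stages and then pays a nonconstant reward $R$. Its worth is*

$$C_d=\sum_{k\ge0}w_k\,[R]_{\beta w_k},\qquad w_k=\binom{k+d}{d}\eta^{d+1}(1-\eta)^k .$$

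*For $\eta<1$, $C_d$ increases strictly with $d$ and tends to $ER$.*

The gateway condition cannot simply be dropped either. If the learner also reaches the consequences of an action by another route, a pessimistic estimate can be repaired while the action is being avoided.

**Proposition 2.** *For $\eta=\frac12$ and either rule, there are a task, a value of $\beta$ and a state with three actions, all with expected total reward $\frac12$, such that two actions are riskless and the third, risky, action is chosen on more than 40% of the visits to that state in the long run.*

So TD learning is not risk averse in every choice. The example is a sequential relative of the effect of forgone payoffs discussed by Denrell (2007). Here, however, the learner only ever sees the results of its own actions.

## 4 Discussion

Learning and utility have been offered as rival explanations of risk aversion. Theorem 2 identifies a setting in which long-run choice frequencies cannot separate them. On a tree, SARSA with $\eta=1$ reproduces exponential utility throughout a sequence of decisions, and the risk coefficient equals the inverse temperature of choice. Theorems 3 and 4 show how much of this agreement survives for other learning rates and for arbitrary task structure.

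The explanations do separate in other experiments. A planner with exponential utility over total reward is indifferent to the number of steps that precede a lottery. A TD learner with $\eta<1$ becomes more tolerant of the lottery as steps are added (Proposition 1). The planner's choice at a state is also unaffected by other routes to the same lottery, whereas such a route can make the learner prefer it (Proposition 2).

The results have several limits. They concern tabular, finite-horizon learning with softmax choice, and they do not cover the heterosynaptic terms that evolved in the model of Niv et al. They describe the long run, which may be reached very slowly when $\beta$ is large. For general tasks with $\eta<1$ we have bounds, not an exact formula. In a task with merging routes, we control its worth and its average reward, but not each choice inside it.

In summary, within this model the risk aversion of one-step learning extends to the valuation of whole sequential tasks. That valuation is bracketed by risk-sensitive Bellman equations, and for nearly greedy choice it moves from expected reward to guaranteed reward as $\beta\eta$ goes from zero to infinity.

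## APPENDIX

## Mathematical Analysis: From Stationarity to Bellman Equations

We use two standard inequalities. The *entropy inequality* states that $E_\mu f\le\log E_\nu e^f+\mathrm{KL}(\mu\|\nu)$ for bounded $f$. *Hoeffding's lemma* states that $Ee^{b(X-EX)}\le e^{b^2H^2/8}$ if $X$ lies in an interval of length $H$. Applied to a reward-maximizing policy, it gives

$$0\le U_0(x)-U_t(x)\le tH^2/8 . \tag{6}$$

By (1), $0\le Y_j-Q(x_j)\le-\beta^{-1}\log p(a_j\mid s_j)$, where $a_j$ is the chosen action. The entropy of a choice is at most $\log A$, so

$$E[\,Y_j-Q(x_j)\mid Q,s_j\,]\le\lambda . \tag{7}$$

### A.1 The stationary regime (Theorem 1)

The first part follows the classical method for distance-diminishing learning models (Norman, 1972).

**Lemma 1.** *There is a stationary law $\rho$ such that, from every initial table, the time average of every continuous function of the table converges almost surely to its mean under $\rho$.*

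**Proof.** The weights are bounded, so every possible sequence of pairs has probability at least some $q>0$ in each trial, whatever the table.

Generate trials from one initial table, and feed the same pairs and rewards to a second table. Let $\Delta_k$ be the maximum difference between the tables after $k$ trials. Both forms of $Y$ are 1-Lipschitz in the maximum norm, so $\Delta_k$ never increases.

Suppose that $N$ consecutive trials, starting at distance $\Delta$, visit the $N$ pairs in order of decreasing stage. By induction on $i$, once the pairs of the last $i$ stages have been visited in this order, their differences are at most $(1-\eta^i)\Delta$ and remain so. The distance is therefore multiplied by at most $1-\eta^H$. Each block of $N$ trials has this property with conditional probability at least $q^N$. Hence $\sum_k\Delta_k<\infty$ almost surely.

The likelihoods that the two tables assign to the next trial differ by a factor of at most $e^{2\beta H\Delta_k}$. The cumulative likelihood ratio thus stays bounded almost surely. It follows that the law of the infinite sequence of trials from the first table is absolutely continuous with respect to its law from the second.

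The table is a Feller chain on a compact set, so it has an ergodic stationary law $\rho$. By Birkhoff's theorem and the separability of the continuous functions, the conclusion holds from some initial table. Take this as the second table. Absolute continuity and $\Delta_k\to0$ give the conclusion from every first table. ∎

Lemma 1 implies that $\rho$ is unique. The indicator of using a pair, and the total reward, differ from continuous functions of the table by bounded martingale differences. Their averages therefore converge as claimed.

From now on, unless stated otherwise, $Q$ has law $\rho$ and one trial turns it into $Q'$. Let $1_x$ and $1_s$ indicate that the trial uses $x$ and visits $s$, and put $P(x)=E1_x$. The weight $Q(x)$ changes only when $x$ is used, so stationarity gives

$$E[1_xf(Q'(x))]=E[1_xf(Q(x))] \tag{8}$$

for every continuous $f$.

If $x$ is a gateway, the weights of its subtask change only when $x$ is used, and then according to the transition kernel $\mathcal K$ of the subtask. Hence $E[1_x(\mathcal Kf-f)]=0$ for every bounded function $f$ of those weights. Their law given $1_x=1$ is therefore the unique stationary law of the subtask. For a gateway $(s,a)$, this and (1) give

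$$P(s,a)\,e^{-\beta C(s,a)}=E\big[1_{(s,a)}e^{-\beta Q(s,a)}\big]=E\Big[\frac{1_s}{\sum_be^{\beta Q(s,b)}}\Big].$$

The right side does not depend on $a$, which proves Theorem 1. ∎

### A.2 The balance law

For a reference function $u$ on states and pairs, zero at the terminal state, define

$$\delta(x)=u(x)-Q(x),\qquad \xi_j=u(x_j)-r_j-u(s_{j+1}),\qquad D_j=u(s_j)-Y_j .$$

Then $D_H=0$, and (2) becomes

$$\delta'(x_j)=(1-\eta)\,\delta(x_j)+\eta\,(\xi_j+D_{j+1}). \tag{9}$$

**Lemma 2.** *If $u=u_\theta$ for some $\theta$, then for $1\le j<H$,*

$$E[e^{\beta D_j}\mid Q,s_j]\le E[e^{\beta\delta(x_j)}\mid Q,s_j],$$

*with equality for SARSA.*

**Proof.** For SARSA at $s_j=s$, the two sides are

$$\frac{A_se^{\beta u(s)}}{\sum_be^{\beta Q(s,b)}}\qquad\text{and}\qquad\frac{\sum_ae^{\beta u(s,a)}}{\sum_be^{\beta Q(s,b)}} .$$

They are equal by (4). For Q-learning, $Y_j\ge Q(x_j)$, so the left side can only be smaller. ∎

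**Lemma 3.** *Let $\eta<1$, let $b$ be real and let $u$ be arbitrary. Suppose that*

$$E\big[e^{b\eta\xi_j/(1-\eta)}\mid x_j\big]^{(1-\eta)/\eta}\le\kappa$$

*for every pair at stage $j$. Then $Ee^{b\delta(x_j)}\le\kappa\,Ee^{bD_{j+1}}$.*

**Proof.** Let $E_j$ denote expectation given $Q$ and the trial up to the choice of $x_j$. By (9), Hölder's inequality and the inequality of arithmetic and geometric means,

$$
\begin{aligned}
E_je^{b\delta'(x_j)}&\le e^{b(1-\eta)\delta(x_j)}\big(E_je^{b\eta\xi_j/(1-\eta)}\big)^{1-\eta}\big(E_je^{bD_{j+1}}\big)^{\eta}\\
&\le(1-\eta)\,e^{b\delta(x_j)}+\eta\,\kappa\,E_je^{bD_{j+1}} .
\end{aligned}
$$

Summing (8) over the pairs at stage $j$ gives $Ee^{b\delta'(x_j)}=Ee^{b\delta(x_j)}$. Take expectations, rearrange and divide by $\eta$. ∎

### A.3 Exact solution (Theorem 2)

Take $u=u_\beta$, so that $E[e^{\beta\xi_j}\mid x_j]=1$. For a pair $x$ at stage $j$, put

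$$F(x)=E\big[1_xe^{\beta\delta(x)}\big],\qquad T(x)=E\big[1_xe^{\beta(\xi_j+D_{j+1})}\big],\qquad \gamma=e^{-\beta(1-\eta)H}.$$

By (8), (9) and convexity, $F(x)\le(1-\eta)F(x)+\eta T(x)$. In the other direction, $Q'(x_j)\le(1-\eta)H+r_j+Y_{j+1}$, so (8) gives $F(x)\ge\gamma T(x)$. Thus

$$\gamma\,T(x)\le F(x)\le T(x). \tag{10}$$

*Deterministic transitions.* Given $x_j$, the variable $\xi_j$ is independent of $Q$ and of the next action. Put $F_j=Ee^{\beta\delta(x_j)}$ and $F_H=1$. By Lemma 2, the sum of $T(x)$ over stage $j$ is $F_{j+1}$. Hence (10) gives $\gamma F_{j+1}\le F_j\le F_{j+1}$.

*Trees.* We show by backward induction that

$$\gamma^{H-j}P(x)\le F(x)\le P(x).$$

At the last stage $T(x)=P(x)$, so this is (10). At an earlier stage, the reward is independent of $Q$ and of the next action, given $x$ and its successor $s'$. Each successor is entered only from $x$, so Lemma 2 gives

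$$T(x)=\sum_{s'}E[e^{\beta\xi_j}\mid x,s']\;\sum_aF(s',a).$$

Apply the induction hypothesis, and use $\sum_aP(s',a)=P(x)\Pr(s'\mid x)$. This yields $\gamma^{H-j-1}P(x)\le T(x)\le P(x)$, and (10) completes the induction.

In both cases $\gamma^H\le Ee^{\beta\delta(x_0)}\le1$. Since $Ee^{\beta\delta(x_0)}=e^{\beta(u_\beta(x_0)-C)}$, this is the stated inequality. On a tree with $\eta=1$, apply it to each subtask and use Theorem 1 to obtain the frequencies. ∎

### A.4 Bounds for arbitrary tasks (Theorem 3 and the Corollary)

*Lower bound.* Take $u=u_\theta$ with $\theta=\beta\eta/(1-\eta)$, and define $F_j$ as above. If $\eta<1$, then $E[e^{\theta\xi_j}\mid x_j]=1$, so Lemma 3 applies with $b=\beta$ and $\kappa=1$. If $\eta=1$, then $\xi_j\le0$ almost surely, and the same conclusion follows from (8) and (9). With Lemma 2, we obtain

$$F_0\le F_1\le\dots\le F_H=1 .$$

Hence $C\ge u_\theta(x_0)\ge U_\theta-H\lambda$.

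*Average reward.* Let $S(Q)=\sum_xQ(x)$, which lies in $[0,NH]$. Let $B=\sum_{j=1}^{H-1}(Y_j-Q(x_j))$. By (7), $E[B\mid Q]\le H\lambda$, and $B=0$ for SARSA. The updates of one trial telescope:

$$S(Q')-S(Q)=\eta\,\big(G+B-Q(x_0)\big). \tag{11}$$

By stationarity, $EQ(x_0)=J+EB$. Jensen's inequality gives $C\le EQ(x_0)$. Each trial is played under some policy, so $J\le U_0$. This proves the statements about $J$, and the case $t=0$ of (5).

*A tilted environment.* For $t>0$, take $u=U_t$ and reweight the outcome distribution of each pair by $e^{t\xi_j}$. By (3), this factor has mean one. Leave the learner's rules unchanged, and write $\tilde E$ for expectation in the new environment. Inequality (7) still holds there. Since $U_t(x_j)\le U_t(s_j)$, the likelihood ratio of a whole trial satisfies

$$\exp\Big(t\sum_j\xi_j\Big)\le e^{t(U_t-G)} . \tag{12}$$

*Upper bound.* Let $\mu$ be the law of tables whose density with respect to $\rho$ is proportional to $e^{-tS/\eta}$. Apply stationarity to the function $e^{-tS/\eta}$, and then use (11), (12) and Jensen's inequality:

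$$
\begin{aligned}
1&=E_\mu E\big[e^{t(Q(x_0)-G-B)}\mid Q\big]\\
&\ge E_\mu\tilde E\big[e^{t(Q(x_0)-U_t-B)}\mid Q\big]\\
&\ge\exp\big(t\,(E_\mu Q(x_0)-U_t-H\lambda)\big).
\end{aligned}
$$

Thus $E_\mu Q(x_0)\le U_t+H\lambda$, without the last term for SARSA. The density of $\mu$ is at most $e^{tNH/\eta}$, so the entropy inequality gives

$$C\le E_\mu Q(x_0)+\frac{\mathrm{KL}(\mu\|\rho)}\beta\le E_\mu Q(x_0)+\frac{tNH}{\beta\eta}.$$

This proves Theorem 3. ∎

In case (i) of the Corollary, $\theta\to0$ and $\lambda\to0$, so the claim follows from Theorem 3 with $t=0$. In case (ii), (5) gives $U_\infty\le\liminf C\le\limsup C\le U_t$ for each fixed $t$, and we let $t\to\infty$. On a tree, apply these limits to every subtask and use the ratio in Theorem 1. ∎

### A.5 The order of the premium (Theorem 4)

For $\eta\le\frac12$ we have $\theta\le2\beta\eta$. The upper bound on $U_0-C$ then follows from (5) and (6).

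For the lower bound, we first note that there is $c_0>0$ with

$$U_t\le U_0-c_0t\qquad(0<t\le1). \tag{13}$$

It suffices to check this for each of the finitely many policies defining $U_t$. If $EG<U_0$, use $[G]_t\le EG$. If $EG=U_0$, then $(EG-[G]_t)/t$ is positive and continuous on $(0,1]$, and it tends to $\operatorname{Var}(G)/2>0$ at zero.

Below, $K$ denotes constants that depend only on the task. Fix $t\in(0,1]$ and $m\ge1$, and put $n=\lceil m/\eta\rceil$. Start from a table $Q_0$ with law $\rho$ and run $n$ trials in the tilted environment, obtaining tables $Q_1,\dots,Q_n$. Let $I$ be the relative entropy of this experiment with respect to the same experiment in the true environment.

Each step tilts a variable of range at most $H$. Its variance under any tilt $v$ is at most $H^2/4$, so the step contributes $\int_0^tv\operatorname{Var}_v\,dv\le t^2H^2/8$ to $I$. Hence

$$I\le Kt^2m/\eta . \tag{14}$$

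**Step 1: weights that get used are not much too high.** Apply Lemma 3 in the true environment, with $u=U_0$ and exponent $-b$, where $b>0$. Here $\xi_j$ has conditional mean zero and range at most $H$. By Hoeffding's lemma we may take $\kappa=e^{b^2\eta H^2/4}$.

Let $a^\circ$ maximize $Q(s_j,\cdot)$. Then $-D_j\le-\delta(s_j,a^\circ)$, and $a^\circ$ is chosen with probability at least $1/A$. So $Ee^{-bD_j}\le A\,Ee^{-b\delta(x_j)}$. Iterating over the stages gives

$$Ee^{b(Q(x_j)-U_0(x_j))}\le A^He^{b^2\eta H^3/4}.$$

Let $Z$ be the largest value of $(Q_k(x)-U_0(x))_+$ over $0\le k<n$ and over the pairs $x$ used in the trial that starts from $Q_k$. In the true environment, stationarity gives $Ee^{bZ}\le2nHA^He^{b^2\eta H^3/4}$. Apply the entropy inequality, optimize over $b$, and use (14):

$$\tilde EZ\le K\sqrt{\eta\,(I+\log2n)}\le K\Big(t\sqrt m+\sqrt{\eta\log(4m/\eta)}\Big). \tag{15}$$

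**Step 2: the tilt pulls the entry weight down to about $U_t$.** Now take $u=U_t$, and put

$$\varphi(z)=\tfrac12\big(\sqrt{z^2+\eta}-z\big),\qquad \Psi(Q)=\sum_x\varphi(\delta(x)).$$

The function $\varphi$ is convex, and

$$-1\le\varphi'\le0,\qquad \varphi''\le\frac1{2\sqrt\eta},\qquad (-z)_+\le\varphi(z)\le(-z)_++\frac{\sqrt\eta}2 .$$

An update changes a weight by at most $\eta H$. Writing $\delta=\delta(x_j)$, Taylor's formula and (9) give

$$\varphi(\delta')-\varphi(\delta)\le\eta\,\varphi'(\delta)\,\xi_j+\eta\,\varphi'(\delta)(D_{j+1}-\delta)+K\eta^{3/2}.$$

The first term has nonpositive conditional mean under the tilt, because $t\,\tilde E[\xi_j\mid x_j]$ is a relative entropy. By convexity, the second term is at most $\eta(\varphi(D_{j+1})-\varphi(\delta))$. For $1\le j<H$, the inequality $U_t(s_j)\ge U_t(x_j)$ gives

$$\varphi(D_j)\le\varphi(\delta(x_j))+Y_j-Q(x_j),$$

while $\varphi(D_H)=\sqrt\eta/2$. Summing along the trial and using (7), we obtain

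$$\tilde E[\Psi(Q')-\Psi(Q)\mid Q]\le\eta\,\big(U_t-Q(x_0)+K\sqrt\eta+H\lambda\big). \tag{16}$$

Only pairs used during the $n$ trials contribute to $\Psi(Q_0)-\Psi(Q_n)$. Such a pair still has its initial weight when it is first used. By (6),

$$\Psi(Q_0)-\Psi(Q_n)\le N\big(Z+tH^2/8+\sqrt\eta\big).$$

Sum (16) over the trials, divide by $\eta n\ge m$, and use (15):

$$\frac1n\sum_{k<n}\tilde EQ_k(x_0)\le U_t+K\Big(\frac t{\sqrt m}+\sqrt{\eta\log(4m/\eta)}+\frac1\beta\Big). \tag{17}$$

**Step 3: conclusion.** In the true environment each $Q_k$ has law $\rho$. The entropy inequality therefore gives $C\le\tilde EQ_k(x_0)+I/\beta$ for every $k$. Combining this with (13), (14) and (17),

$$U_0-C\ge t\Big(c_0-\frac K{\sqrt m}-\frac{Ktm}{\beta\eta}\Big)-K\Big(\sqrt{\eta\log(4m/\eta)}+\frac1\beta\Big).$$

Fix $m$ so that $K/\sqrt m\le c_0/4$. Take $t=c_1\min(1,\beta\eta)$, where $c_1=\min(1,c_0/(4Km))$. The first term is then at least $c_0t/2$, which proves the lower bound.

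For the last assertion, sufficiency is part (i) of the Corollary. If $\beta\eta$ does not tend to zero, pass to a subsequence on which it has a limit in $(0,\infty]$. If the limit is finite, then $\eta\to0$ and the lower bound keeps $C$ away from $U_0$. If it is infinite, then $C\to U_\infty$, which is below $U_0$ by (13). ∎

### A.6 The two examples

**Proof of Proposition 1.** Each stage applies the exponential smoother with weights $\eta(1-\eta)^k$ to the output of the next stage. In the stationary regime, $Q(x_0)$ therefore has the law of $\sum_kw_kR_k$, where the $R_k$ are independent copies of $R$ and $w$ is the $(d+1)$-fold convolution of these weights. Independence gives the formula.

For $\eta<1$, adding a stage replaces $Q(x_0)$ by a weighted average of identically distributed copies of it, which are not almost surely equal. As in the averaging lemma of Niv et al., convexity lowers $Ee^{-\beta Q(x_0)}$, and here it does so strictly. Finally, Hoeffding's lemma gives $ER-C_d\le\beta\sum_kw_k^2/8$. By Parseval's identity, $\sum_kw_k^2$ is the average over $\omega\in[-\pi,\pi]$ of $|\eta/(1-(1-\eta)e^{i\omega})|^{2d+2}$, which tends to zero. ∎

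**Proof of Proposition 2.** The entry pair leads to a state $s$ with probability $\alpha=1/20$. Otherwise it leads to a state whose only action leads to a state $y$. At $s$, two actions pay $\frac12$ and lead to separate chains that pay nothing. The third action, $a$, leads to $y$. The state $y$ begins a chain of $d$ states with one action each, the last of which pays 0 or 1 with equal probabilities. All other rewards are zero.

The weights of this chain change only on trials that visit $y$. By the argument in A.1, given such a visit, the weight $Q(y)$ has the law of $\sum_kw_kR_k$. Here $w$ is the $d$-fold convolution of the weights $2^{-k-1}$, and the $R_k$ are independent fair 0–1 variables.

The Fourier transform of $w$ has squared modulus $(5-4\cos\omega)^{-d}$, which concentrates at $\omega=0$ as $d\to\infty$. Put $(\nabla w)_k=w_k-w_{k-1}$, with $w_{-1}=0$. Parseval's identity gives $\|\nabla w\|_2/\|w\|_2\to0$. Consequently $\max_kw_k^2\le2\|w\|_2\|\nabla w\|_2=o(\|w\|_2^2)$.

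Fix $\sigma>0$, and set

$$\beta=2\sigma/\|w\|_2,\qquad g=\beta\big(Q(y)-\tfrac12\big),\qquad z=\beta\big(Q(s,a)-\tfrac12\big).$$

Conditionally on a visit to $y$, three facts hold:

- $g$ tends in law to $\mathcal N(0,\sigma^2)$, by Lindeberg's theorem;
- $Ee^{-2g}\le e^{2\sigma^2}$, by Hoeffding's lemma;
- $E|g'-g|\le\sigma\|\nabla w\|_2/\|w\|_2\to0$.

The two riskless weights equal $\frac12$ in the stationary regime, so $a$ is chosen at $s$ with probability $h(z)=e^z/(e^z+2)$. Choosing it replaces $z$ by $(z+g)/2$. Stationarity of $E|z-g|$ therefore gives

$$\tfrac\alpha2\,E\big[h(z)\,|z-g|\big]\le E\big[1_y\,|g'-g|\big]\to0 .$$

Stationarity of $Ee^{-2z}$ and convexity give

$$\alpha\,E\big[h(z)e^{-2z}\big]\le E\big[1_ye^{-2g}\big]\le e^{2\sigma^2}.$$

Since $h(z)e^{-2z}\to\infty$ as $z\to-\infty$, the second inequality shows that $z$ is bounded below in probability, uniformly in $d$. The first then shows that $z-g\to0$ in probability.

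The state $y$ is visited with probability at least $1-\alpha$, so conditioning on a visit changes $Eh(g)$ by at most $\alpha$. The long-run fraction of visits to $s$ at which $a$ is chosen equals $Eh(z)$, and hence

$$\liminf_{d\to\infty}Eh(z)\ge Eh\big(\mathcal N(0,\sigma^2)\big)-\alpha .$$

As $\sigma\to\infty$, the right side tends to $0.45$. Choose $\sigma$ large, and then $d$ large. ∎
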